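# On Finding Best Tree-Structured Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Chow and Liu, a maximum weight spanning tree for mutual information is a best tree-structured approximation w.r.t. the Kullback–Leibler divergence. Borgelt asked whether the $\chi^2$ measure admits a result of the same kind. I answer this question for all lower semicontinuous divergences that obey the data processing inequality. Unless such a divergence is a nondecreasing function of the Kullback–Leibler divergence, no edge evaluation measure determines its best tree, and finding even a nearly best tree is NP-hard. This holds whether the parameters of the tree are copied from the given distribution or optimized. For $\chi^2$ with copied parameters it is NP-hard to tell an exponentially small error from an exponentially large one, even if all attributes are binary.

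## 1 Introduction

A graphical model replaces a multidimensional distribution by a product of small factors, and the simplest such models are trees. Let $P$ be a distribution over a set $U$ of attributes with finite domains. Let $T$ be a spanning tree on $U$, directed away from an arbitrary root. A *$T$-distribution* has the form
$$Q(x)=\prod_{A\in U}Q(x_A\mid x_{\mathrm{parent}(A)}),$$
where the factor of the root is unconditional. Copying the factors from $P$ gives the *distribution represented by the tree*, $P_T$, which does not depend on the root.

To judge an approximation one evaluates a *pair* $E=(p,q)$ of distributions on a common finite set. The customary choice is the Kullback–Leibler divergence $K(p,q)=\sum p\ln(p/q)$. Chow and Liu [5] showed that every $T$-distribution $Q$ satisfies
$$K(P,Q)\;\ge\;K(P,P_T)\;=\;c(P)-\sum_{\{A,B\}\in T}I(A,B),\tag{1}$$
where $I$ is mutual information. Hence a maximum weight spanning tree is a best approximation.

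There are many other ways to evaluate a pair. Write $E\succeq E'$ if one stochastic map takes both components of $E$ to those of $E'$. A *divergence* is a function $D$ from pairs to $[0,\infty]$, with $D(p,p)=0$, such that

1. $E\succeq E'$ implies $D(E)\ge D(E')$ (the *data processing inequality*),
2. $D$ is lower semicontinuous on the pairs over each finite set.

All $f$-divergences and all Rényi divergences of positive order are examples. No additivity, convexity or computability is assumed.

Borgelt [2] showed that mutual information is not special if $P$ has a tree-structured perfect map: a whole class of edge evaluation measures, including the $\chi^2$ measure, identifies the tree. He left open whether the best approximation property carries over too, possibly w.r.t. a suitably adapted $\chi^2$ divergence.

In this paper I show that this property characterizes the Kullback–Leibler divergence up to a monotone change of scale. If $\mathrm P\ne\mathrm{NP}$, the mere existence of an efficient algorithm for the best tree already characterizes it.

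## 2 Finding Best Tree-Structured Approximations

The error of a tree can be defined with *fixed* or with *free* parameters:
$$\mathrm{err}(P,T)=D(P,P_T)\qquad\text{or}\qquad \mathrm{err}(P,T)=\min_{Q\text{ a }T\text{-distribution}}D(P,Q).$$
The two versions agree for $K$, but not in general. I treat them together.

An *evaluation measure* is any real function of the joint distribution of two attributes that is unaffected by renaming their values. An algorithm receives $P$ as a list of tuples with rational probabilities, so the domains are part of the input.

**Theorem 1.** *For every divergence $D$ and either version of the error, exactly one of the following holds.*

**(I)** *$D=\psi\circ K$ for a nondecreasing function $\psi$. In this case every maximum weight spanning tree for mutual information minimizes the error.*

**(II)** *There are constants $0\le\theta<\theta'<\infty$ with these two properties.*

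* *(a) It is NP-hard to distinguish $\min_T\mathrm{err}(P,T)\le\theta$ from $\min_T\mathrm{err}(P,T)>\theta'$. Given that the former holds, it is NP-hard to find a tree with error at most $\theta'$.*
* *(b) There is a finite family of distributions over the same attributes such that each member has a tree with error at most $\theta$, no single tree has error at most $\theta'$ for all members, and every evaluation measure yields the same edge weights for all members.*

Property (b) needs no complexity assumption. It excludes every procedure that selects a tree from edge weights.

The proof supposes that (II) fails. Two reductions then show that certain changes to a pair cannot push $D$ over a threshold, since otherwise they would encode NP-hard problems (Lemmas 1 and 2). Repeating these changes leads from any pair to any pair with smaller $K$ (Lemmas 3 and 4 and Section 2.5).

### 2.1 Notation and Cited Results

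A pair is *regular* if all its entries are positive and rational. The pair on a one-point set is $\mathbf 1$. Products $E\otimes E'$ and powers $E^n$ are taken componentwise. For a regular pair let
$$\bar K(p,q)=K(q,p),\qquad R(p,q)=\max\ln(q/p).$$
The quantities $K,\bar K,R$ are additive under products, and positive unless $p=q$. Finally, let $\beta_t(p,q)=\sum\min\{p,tq\}$.

I use three known results.

* **Blackwell's criterion** [1]. $E\succeq E'$ iff $\beta_t(E)\le\beta_t(E')$ for all $t>0$.
* **Colouring** [12, 9]. There is a $\tau\in(0,1)$ such that it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\tau$ of the edges monochromatic.
* **Covering** [7]. For every $\varepsilon>0$ there are integers $\Delta\ge k\ge\max\{3,1/\varepsilon\}$ such that the following is NP-hard for $k$-uniform hypergraphs of degree at most $\Delta$: distinguish those with a vertex cover of at most a fraction $\varepsilon$ of the vertices from those in which every cover contains at least half of them. (For the degree bound see [8], Theorem 5 and the statement following it.)

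Fix $D$, a version of the error, and a finite threshold $\theta\ge0$. A *mixture* is a formal finite convex combination $\mu=\sum_iw_i[E_i]$ of pairs $E_i=(p_i,q_i)$. It is *regular* if its pairs are regular and its weights rational. I extend $K$, $\bar K$ and $R$ *linearly* to regular mixtures.

A *realization* of $\mu$ is a pair
$$\Big(\bigoplus_i w_ip_i,\ \bigoplus_i w_i'q_i\Big)$$
on the disjoint union of the underlying sets. With fixed parameters $w'=w$ is required. With free parameters $w'$ may be any probability vector. A mixture is *admissible* if it has a realization with $D\le\theta$. In particular, $[E]$ is admissible iff $D(E)\le\theta$.

By data processing, admissibility is unaffected by splitting terms, collecting equal terms, and adding or deleting terms of weight zero. (To delete such a term, map its outcomes to a sample from another $q_i$.) Two further facts are used throughout.

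* *Weakening.* If $E\succeq(\bigoplus_jv_jp_j,\bigoplus_jv_jq_j)$, then replacing $w[E]$ by $w\sum_jv_j[(p_j,q_j)]$ preserves admissibility, because a stochastic map takes realizations to realizations. For example, weight may be moved from $E$ to any $E'\preceq E$, such as $\mathbf 1$.
* *Closedness.* For a fixed finite list of pairs, the admissible weight vectors form a closed set. This follows from lower semicontinuity and the compactness of the range of $w'$.

### 2.2 Distributions with Prescribed Errors

A *plan* consists of a set $U$ of attributes and finitely many *regions* $r$, with positive rational weights $w_r$ that sum to 1. Each region has

* a family of pairwise disjoint *links*, which are subsets of $U$ of size two or three,
* for each link $\ell$, a positive rational distribution $q_\ell$ on a finite set,
* a positive rational distribution $\pi$ on the product of these sets.

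These data, up to the names of the attributes, form the *type* of the region. Marginals of $\pi$ are denoted by subscripts. A tree $T$ *breaks* a link that is not one of its edges, so links of size three are always broken. For a region $r$ and a set $O$ of its links put
$$E_r(T)=\Big(\pi,\ \bigotimes_{\ell\notin T}q_\ell\otimes\bigotimes_{\ell\in T}\pi_\ell\Big),\qquad E_r^O=\Big(\pi_O,\ \bigotimes_{\ell\in O}q_\ell\Big).$$
The distance between two pairs is the sum of the $\ell_1$ distances of their components.

**Lemma 1.** *Fix $\delta>0$, an integer $N$, and finitely many types with at most $N$ linked attributes each. From a plan with these types one can compute in polynomial time a distribution $P$ such that the following holds for every tree $T$.*

1. *If $\sum_rw_r[E_r(T)]$ is admissible, then $\mathrm{err}(P,T)\le\theta$.*
2. *Let $O_r$ be any set of broken links of $r$. Let $Q=P_T$ (fixed parameters) or let $Q$ be any $T$-distribution (free parameters). Then a stochastic map takes $(P,Q)$ to within distance $\delta$ of a realization of $\sum_rw_r[E_r^{O_r}]$.*
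3. *If $|U|\le N$, the joint distribution of attributes $A,B$ depends, up to renaming, only on the unordered list of region weights, where each region having the link $\ell=\{A,B\}$ is marked with $(\pi_\ell,q_\ell)$.*

*Proof.* Let $M\ge2$ be a common denominator of all $q_\ell$. Let $\Omega=\mathbb Z_M\times\mathbb Z_M^h$, with a constant $h$ chosen below. The *active* attributes of a region are all attributes if $|U|\le N$, and the linked ones otherwise. An active attribute takes values $x_A=(y_A,z_A)\in\Omega$, and the other attributes are constant. Define
$$g_\ell(x)=\sum_{A\in\ell}y_A+\sum_{\{A,B\}\subseteq\ell}\langle z_A,z_B\rangle\ \in\mathbb Z_M .$$
Let $W_\ell$ be the image of $g_\ell$ under a map, depending only on $q_\ell$, that takes the uniform distribution to $q_\ell$. With $u$ the uniform distribution on the tuples of the region, put
$$P^r(x)=u(x)\,\frac{\pi(W)}{\prod_\ell q_\ell(W_\ell)} .$$
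Use disjoint sets of values for different regions and let $P=\sum_rw_rP^r$. Each region has at most $|\Omega|^N$ tuples, so the construction takes polynomial time.

Under $u$ the $W_\ell$ are independent with distributions $q_\ell$. After conditioning on a set of attributes, this remains true for the links not contained in that set, because each of them has a free coordinate $y_A$. Hence the marginal of $P^r$ on two attributes is uniform unless they form a link $\ell$. In that case its density w.r.t. the uniform distribution is $\pi_\ell(W_\ell)/q_\ell(W_\ell)$. This proves 3 and shows that
$$P^r_T(x)=u(x)\prod_{\ell\in T}\frac{\pi_\ell(W_\ell)}{q_\ell(W_\ell)} .$$

Sampling from $u(\cdot\mid W)$ therefore takes $E_r(T)$ to $(P^r,P^r_T)$. Since every value determines its region, $\sum_rw'_rP^r_T$ is a $T$-distribution for every probability vector $w'$, and it equals $P_T$ for $w'=w$. This proves 1.

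For 2, let $w'_r$ be the $Q$-probability that all values lie in region $r$. Let $Q^r$ be the conditional distribution (take $u$ if $w'_r=0$). Conditioning on a product set preserves the factorization over the edges, so $Q^r$ is a $T$-distribution. Thus
$$Q^r(x)=u(x)\prod_{A\text{ active}}f_A(x_A,x_{\mathrm{parent}(A)}),$$
where each conditional density $f_A$ has mean 1 under $u$.

For a constant $C\ge1$, call $x$ *good* if all $f_A\le C$ at $x$. Map a good $x$ to $(W_\ell)_{\ell\in O_r}$, and any other $x$ to a sample from $\bigotimes_{\ell\in O_r}q_\ell$. We have $P^r\le C_0u$, with $C_0$ depending only on the types. By Markov's inequality, the image of $P^r$ is within $2C_0N/C$ of $\pi_{O_r}$.

Now restrict $Q^r$ to the good tuples and consider the Fourier coefficient of the law of $(g_\ell)_{\ell\in O_r}$ at a nonzero $\xi\in\mathbb Z_M^{O_r}$. Choose $\ell$ with $\xi_\ell\ne0$, and choose $A,B\in\ell$ that are not adjacent in $T$. No conditional density involves both $A$ and $B$, and no other link contains either. So for fixed values of the other attributes the integrand is
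$$a(x_A)\,b(x_B)\,\omega^{\xi_\ell\langle z_A,z_B\rangle},\qquad \|a\|_\infty\|b\|_\infty\le C^N,$$
where $\omega$ is a primitive $M$-th root of unity. By the Cauchy–Schwarz inequality in $x_A$, the squared modulus of its mean is at most
$$C^{2N}\Pr[\xi_\ell(z_B-z_B')=0]\;\le\;C^{2N}2^{-h},$$
with $z_B,z'_B$ independent and uniform.

By Fourier inversion, the restricted law is within $M^NC^N2^{-h/2}$ of the uniform measure of the same mass. Hence the image of $Q^r$ is equally close to $\bigotimes_{\ell\in O_r}q_\ell$. Choose first $C$ and then $h$ so that both error bounds are at most $\delta/2$.

Tuples that mix values of different regions have probability zero under $P$ and $P_T$. Map them to a sample from the second component of $E_r^{O_r}$ for one fixed $r$, and add their $Q$-probability to $w'_r$. $\square$

### 2.3 Two Rules

For a rational $\rho\in(0,\frac18]$, let $\sigma_j$ be the distribution on $\{0,1\}^j$ that yields the zero vector with probability $1-\rho$ and a uniform vector otherwise. With $\upsilon$ the uniform distribution on $\{0,1\}$, define
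$$F_{j,o}=\big(\sigma_j,\ \upsilon^{\otimes o}\otimes\sigma_1^{\otimes(j-o)}\big),\qquad0\le o\le j .$$

**Lemma 2.** *Suppose that no $\theta'>\theta$ satisfies (II). Then the following rules hold.*

**Rule 1.** *Let $E,E'$ be regular pairs, and let either*
$$Y=[E]+[E']+[\mathbf 1],\qquad Y'=[E\otimes E']+2[\mathbf 1],$$
*or*
$$Y=[E\otimes E']+[E]+[E']+3[\mathbf 1],\qquad Y'=2[E]+2[E']+2[\mathbf 1].$$
*Let $\mu$ be an admissible regular mixture and $\lambda>0$ a rational number with $\mu\ge\lambda Y$ coefficientwise. Then $\mu+t\lambda(Y'-Y)$ is admissible for some $t\in[\tau,1]$.*

**Rule 2.** *Let $\varepsilon,k,\Delta$ be as in the covering result, $E$ a regular pair and $\lambda\in(0,1)$ rational. Suppose that all regular mixtures*
$$(1-\lambda)[E]+\lambda\sum_{0\le o\le j\le\Delta}v_{j,o}[F_{j,o}]\qquad\text{with}\qquad\sum_{j}\sum_{o>0}v_{j,o}\le\varepsilon\tag{2}$$
*are admissible. Then so is*
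$$(1-\lambda)[E]+\tfrac\lambda2[F_{1,1}]+\tfrac\lambda2[\mathbf 1].\tag{3}$$

*Proof.* Suppose that the hypothesis of a rule holds and its conclusion fails. I derive (II).

The realizations of the mixtures named in the conclusion form a compact set of pairs over one finite set, and $D>\theta$ on it. By lower semicontinuity there are $\theta'>\theta$ and $\delta>0$ with $D>\theta'$ within distance $\delta$ of this set. Apply Lemma 1 with this $\delta$. Since stochastic maps do not increase distances, its second statement gives:

$(*)$ If $\sum_rw_r[E_r^{O_r}]$ can be weakened to a mixture named in the conclusion, for some sets $O_r$ of links broken by $T$, then $\mathrm{err}(P,T)>\theta'$.

Both plans below contain three extra attributes, called the *triple*. A region whose only link is the triple contributes a prescribed regular pair for every tree.

*Rule 1.* Take $N=9$ and a graph with $m$ edges, oriented arbitrarily. For each vertex $i$ create a triangle of attributes with sides labelled $(i,1),(i,2),(i,3)$.

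For each edge $ij$ create one region for each pair of colours $(c,c')$ with $c=c'$ (first choice of $Y$) or with $c\ne c'$ (second choice). This region has weight $\lambda/m$ and the links $(i,c)$ and $(j,c')$. If $E=(p,q)$ and $E'=(p',q')$, the links carry $q$ and $q'$, and $\pi=p\otimes p'$. Add one region on the triple for each term of $\mu-\lambda Y$.

For a colouring $s$, let $O_r$ consist of those links of $r$ that are sides $(i,s_i)$ or the triple. Inspecting the three or six regions of an edge $ij$ shows that they contribute $\frac\lambda mY$ if $s_i\ne s_j$, and $\frac\lambda mY'$ if $s_i=s_j$. Hence
$$\sum_rw_r[E_r^{O_r}]=\mu+t\lambda(Y'-Y),$$
where $t$ is the fraction of monochromatic edges.

If $s$ is proper, take all sides except the $(i,s_i)$ and extend this forest to a spanning tree $T$. As $\pi$ is a product, $E_r^{O_r}\succeq E_r(T)$. So $\mathrm{err}(P,T)\le\theta$ by Lemma 1. Conversely, every tree breaks a side of each triangle, and choosing such sides yields a colouring. If $\mathrm{err}(P,T)\le\theta'$, this colouring has $t<\tau$ by $(*)$. This proves both parts of (a).

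For (b), take the graph with one edge and all labellings of the sides of its two triangles. By statement 3 of Lemma 1, the edge weights do not depend on the labelling. Each labelling admits a tree with error at most $\theta$. But for any given tree, some labelling gives the same colour to a broken side of each triangle. Then $t=1$, and the error exceeds $\theta'$.

*Rule 2.* Take $N=\max\{2\Delta,k^2+3\}$ and a $k$-uniform hypergraph with vertex set $V$ and degree at most $\Delta$. For each hyperedge create a cycle of $k$ attributes, and label its sides bijectively with the vertices of the hyperedge.

For each vertex, of degree $j$ say, create a region of weight $\lambda/|V|$. Its links are the $j$ sides labelled with this vertex, with $q_\ell=\upsilon$ and $\pi=\sigma_j$. Add a region on the triple that contributes $(1-\lambda)[E]$.

Given a cover of at most $\varepsilon|V|$ vertices, delete from each cycle one side labelled with a vertex of the cover. Extend the resulting forest to a spanning tree $T$. Then $\sum_rw_r[E_r(T)]$ has the form (2), so $\mathrm{err}(P,T)\le\theta$.

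Conversely, the labels of the sides broken by any tree form a cover. Let $O_r$ be one broken side for each vertex of this cover, the empty set for each other vertex, and the triple for the last region. If the cover has at least $|V|/2$ vertices, the resulting mixture can be weakened to (3). So by $(*)$ a tree with error at most $\theta'$ yields a cover with fewer than $|V|/2$ vertices. This proves (a).

For (b), take $k$ vertices, $k$ copies of the hyperedge containing them all, and all labellings of the $k$ cycles. Again the edge weights do not depend on the labelling. One vertex is a cover and $1/k\le\varepsilon$, so each labelling admits a tree with error at most $\theta$. For any given tree, some labelling puts the $i$-th vertex on a broken side of the $i$-th cycle for every $i$. Then the error exceeds $\theta'$. $\square$

Note that the reductions never evaluate $D$. They use only finitely many rational constants that depend on it.

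### 2.4 Converting Mixtures

**Lemma 3.** *Assume Rule 1. In a mixture of regular pairs with real weights, replacing*
$$w([E_1]+\dots+[E_n])\qquad\text{by}\qquad w\big([E_1\otimes\dots\otimes E_n]+(n-1)[\mathbf 1]\big),$$
*or vice versa, preserves admissibility for all regular $E_1,\dots,E_n$.*

*Proof.* By induction it suffices to treat $n=2$, with $w>0$. The replacement then leads from an admissible $\mu_0$ to $\mu_w$, where $\mu_x=\mu_0+x(Y'-Y)$ for one of the two choices in Rule 1.

Suppose first that every pair occurring in $Y$ has positive weight in both $\mu_0$ and $\mu_w$. For all small rational $\lambda$ we have $\mu_x\ge2\lambda Y$ on $[0,w]$. Let $\mu_x$ be admissible, with $x\le w-\lambda$. Moving a little weight to $[\mathbf 1]$ approximates $\mu_x$ by admissible regular mixtures, to which Rule 1 applies. By compactness of $[\tau,1]$ and closedness, $\mu_{x+t\lambda}$ is admissible for some $t\in[\tau,1]$. Starting at $x=0$, finitely many such steps reach $[w-\lambda,w]$. Letting $\lambda\to0$ shows that $\mu_w$ is admissible.

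In general, $\mu_0$ has a weakening $\mu'$ that gives positive weight to every pair in $Y$, because $E\otimes E'\succeq E,E'\succeq\mathbf 1$. The mixture $(1-\eta)\mu_0+\eta\mu'$ is also a weakening of $\mu_0$. By the first case, $(1-\eta)\mu_w+\eta\mu'$ is admissible. Let $\eta\to0$. $\square$

**Lemma 4.** *Assume Rule 1. Let $\mu,\nu$ be regular mixtures with*
$$K(\nu)<K(\mu)\qquad\text{and}\qquad R(\nu)<\bar K(\mu).$$
*If $\mu$ is admissible, so is $\nu$.*

*Proof.* Let $l$ be a common denominator of all weights. Then $l\mu$ and $l\nu$ are sums of $l$ pairs each. Call the products of these pairs $G$ and $H$, respectively. By additivity we can choose numbers with
$$K(H)<a'<a<K(G),\qquad R(H)<b<\bar K(G).$$
Choose $c>a'$ larger than the maximum of $\ln(p/q)$ for the pair $H$, and an integer $J$ with $Ja>c$. Let $Z_n=(p_n,q_n)$, where
$$p_n=(e^{-nb},\,1-e^{-nb}),\qquad q_n=(1-e^{-na},\,e^{-na}).$$
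For large $n$ we have $\beta_t(Z_n)=\min\{t,\ e^{-nb}+te^{-na},\ 1\}$. Fix $\eta\in(0,1)$.

*Claim 1. For large $n$, $[G^n]$ can be weakened to $(1-\eta)[Z_n]+\eta[\mathbf 1]$.*

By Blackwell's criterion we need
$$\beta_t(G^n)\le(1-\eta)\beta_t(Z_n)+\eta\min\{1,t\}.$$
For $t\le e^{-nb}$ and for $t\ge e^{na}$ the right side is $\min\{1,t\}$, which bounds $\beta_t$ for every pair. Write $G^n=(p,q)$. By the law of large numbers,
$$\begin{aligned}
\beta_t(G^n)&\le\mathbb E_p\min\{1,e^{na}q/p\}\to0&&\text{for }1\le t\le e^{na},\\
\beta_t(G^n)/t&\le\mathbb E_q\min\{1,e^{nb}p/q\}\to0&&\text{for }e^{-nb}\le t\le1 .
\end{aligned}$$
Both bounds are eventually below $\eta$, which proves the claim.

*Claim 2. For large $n$ and all $s\in[0,1]$,*
$$X=\Big(\frac{p_n\oplus\eta\,p_{Jn}}{1+\eta},\ \ s\,q_n\oplus(1-s)\,q_{Jn}\Big)\;\succeq\;H^n .$$

For $t\le e^{-nR(H)}$ and for $t\ge e^{nc}$ we have $\beta_t(H^n)=\min\{1,t\}\ge\beta_t(X)$. Let $\gamma_n$ be the value of $\beta_t(H^n)$ at $t=e^{na'}$. Since $a'>K(H)$, the law of large numbers gives $\gamma_n\to1$.

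The function $\beta_t$ is nondecreasing in $t$, and $\beta_t/t$ is nonincreasing. So for $e^{-nR(H)}\le t\le e^{na'}$ and large $n$,
$$\beta_t(X)\le e^{-nb}+te^{-na}\le\max\{e^{-nR(H)},\ \gamma_nte^{-na'}\}\le\beta_t(H^n).$$
For $e^{na'}\le t\le e^{nc}$ and large $n$,
$$\beta_t(X)\le\frac1{1+\eta}+e^{-Jnb}+e^{n(c-Ja)}\le\gamma_n\le\beta_t(H^n).$$
The required size of $n$ depends neither on $t$ nor on $s$. This proves the claim.

Now take $n$ large and $w=1/(nl(1+\eta J))$. The following mixtures are admissible in turn, with all remaining weight on $[\mathbf 1]$:
$$\begin{array}{ll}
w\,([G^n]+\eta[G^{Jn}])&\text{by Lemma 3,}\\[2pt]
(1-\eta)\,w\,([Z_n]+\eta[Z_{Jn}])&\text{by Claim 1,}\\[2pt]
(1-\eta^2)\,w\,[H^n]&\text{by Claim 2,}\\[2pt]
\frac{1-\eta^2}{1+\eta J}\,\nu&\text{by Lemma 3.}
\end{array}$$
In the third step, the two displayed terms of any realization form a pair $X$ up to a scaling of each component. The step is therefore valid for both versions of the error. Since $J$ does not depend on $\eta$, letting $\eta\to0$ shows that $\nu$ is admissible. $\square$

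### 2.5 The Dichotomy

It remains to remove the condition on $\bar K$ from Lemma 4. Rule 2 does this, because it increases $\bar K$ as much as desired at almost no cost in $K$.

*Proof.* (of Theorem 1)
In case (I), the optimality of the spanning tree follows from (1). It contradicts (b), so (I) and (II) exclude each other. Suppose now that (II) fails. Then both rules hold for every finite $\theta$.

Let $G,H$ be regular pairs with $K(H)<K(G)$. I show that $D(H)\le D(G)$. We may assume that $\theta=D(G)$ is finite and that the components of $H$ differ, so that $R(H)>0$. Put $\kappa=\bar K(G)>0$ and choose a regular pair $E$ with
$$K(H)<K(E)<K(G),\qquad R(E)<\kappa/2 .$$
Such a pair exists among the pairs $((1-x,x),(1-x',x'))$ with $0<x'<x$. Indeed, $R\le-\ln(1-x)$ is small for small $x$, while $K$ runs continuously through $(0,\infty)$ as $x'$ varies.

Choose $\varepsilon$ with $8\varepsilon R(H)<\kappa/4$, and let $k,\Delta$ be given by the covering result. With $L=\ln(1/\rho)$ we have, for $0\le o\le j\le\Delta$:

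* $K(F_{j,o})\le\Delta$, because each coordinate contributes at most $\ln2$ to the cross entropy.
* $R(F_{j,o})\le\Delta+L$, because $\sigma_j\ge\rho2^{-j}$.
* $R(F_{j,0})\le\Delta$, because in addition $\sigma_j\ge\frac12$ at the zero vector and $\sigma_1^{\otimes j}\le\rho$ elsewhere.
* $\bar K(F_{1,1})=\frac12L-\frac12\ln(2-\rho)\ge\frac13L$.

Choose a rational $\lambda$ with $7R(H)\le\lambda L\le8R(H)$. As $\rho\to0$, we have $\lambda\to0$ while $\Delta$ stays fixed. So for small $\rho$ every regular mixture $\nu$ of the form (2) satisfies
$$K(\nu)\le K(E)+\lambda\Delta<K(G),\qquad R(\nu)\le\tfrac\kappa2+\lambda\Delta+\varepsilon\lambda L<\bar K(G).$$
By Lemma 4, applied with $\mu=[G]$, all these mixtures are admissible. By Rule 2, so is the mixture $\mu^*$ in (3). For small $\rho$ it satisfies
$$K(\mu^*)\ge(1-\lambda)K(E)>K(H),\qquad\bar K(\mu^*)\ge\tfrac16\lambda L>R(H).$$
By Lemma 4 again, $[H]$ is admissible. That is, $D(H)\le D(G)$.

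Finally, let $G,H$ be arbitrary pairs with $K(H)\le K(G)$. If $K(G)=0$, then $D(H)=D(G)=0$. Otherwise consider the stochastic map that replaces an outcome by a uniform one with probability $\eta$.

This map takes $H$ to a positive pair with $K$ strictly below $K(G)$, by convexity and because $K$ is finite on positive pairs. As $K$ is continuous at positive pairs, $H$ is a limit of regular pairs $H'$ with $K(H')<K(G)$.

The map has positive entries, and the components of $G$ are linearly independent. Perturbing the map therefore produces all pairs near the image of $G$. So $G$ is a limit of regular pairs $G'\preceq G$.

Since $K$ is lower semicontinuous, for each $H'$ there is such a $G'$ with $K(H')<K(G')$. Then $D(H')\le D(G')\le D(G)$, and lower semicontinuity of $D$ yields $D(H)\le D(G)$. Thus $D$ is a nondecreasing function of $K$. $\square$

Note that the familiar hardness results for paths [11], polytrees [6] and graphs of bounded tree-width [14] keep the Kullback–Leibler divergence and change the class of graphs. Theorem 1 keeps the trees and changes the divergence.

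The closest characterization I know is that of Pomatto, Strack and Tamuz [13]. For pairs, they obtain the nonnegative combinations of $K$ and $\bar K$ by postulating invariance, continuity, additivity under products and linearity under mixing with $\mathbf 1$. Lemma 3 plays the role of the last two axioms, but it is derived rather than postulated, and Rule 2 eliminates $\bar K$.

Three techniques are borrowed. Lemma 4 adapts the typical set arguments used to convert pairs into each other (see [3]). The Fourier estimate in Lemma 1 is Lindsey's lemma (see [4]). Encoding logical choices by the edges a tree omits is a standard device for nonlinear spanning tree problems (compare [10]).

## 3 Particular Divergences

Theorem 1 leaves it to be checked which case a given divergence belongs to. In this section I do so for the common families, and then sharpen the hardness statement for $\chi^2$.

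### 3.1 $f$-Divergences

An $f$-divergence has the form $\sum q\,f(p/q)$, with $f$ convex on $(0,\infty)$, $f(1)=0$, and the usual limits at the boundary. Mixing a pair with $\mathbf 1$, with weights $\lambda$ and $1-\lambda$, multiplies every $f$-divergence by $\lambda$, including $K$. In case (I) this forces $\psi(\lambda x)=\lambda\psi(x)$. Moreover, the Rényi divergence of order $\alpha\ne1$ is a strictly increasing function of the $f$-divergence with $f(t)=(t^\alpha-1)/(\alpha-1)$. Hence:

**Corollary 1.** *Case (II) holds for every $f$-divergence that is not a constant multiple of $K$, and for every Rényi divergence of order $\alpha\in(0,\infty)\setminus\{1\}$.*

This includes $\chi^2$, total variation, the Hellinger and Jensen–Shannon divergences, and also $\bar K$ and $K+\bar K$.

Note that the gap in (II) cannot in general be replaced by an arbitrarily large factor. The divergence $K+\sum(\sqrt p-\sqrt q)^2$ lies between $K$ and $2K$, so mutual information approximates its best error within a factor of 2.

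### 3.2 $\chi^2$ Measure

Let $\chi^2(p,q)=\sum p^2/q-1$. The $\chi^2$ evaluation measure applies this divergence to the joint distribution of two attributes and the product of its marginals. Edge weights of $\chi^2$ type were also studied by Valiveti and Oommen [15], who found them equivalent to mutual information on a restricted class of distributions.

In general these weights can fail badly on three attributes. Use three regions with disjoint values, one for each edge $e$. In the region of $e$, which has weight $w_e$, the ends of $e$ share one of $M_e$ equally likely values and the third attribute is constant. The $\chi^2$ weight of $e$ is then $M_e+1$, while the tree $T$ that omits $e$ has
$$\chi^2(P,P_T)=w_e(M_e-1),\qquad K(P,P_T)=w_e\ln M_e .$$
Take the sizes $M,M+1,M+1$ and the weights $1-2\eta,\eta,\eta$. The maximum weight spanning tree omits the first edge. For large $M$ and sufficiently small $\eta$, both its errors are arbitrarily large, whereas those of the other two trees are arbitrarily small.

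For the $\chi^2$ error, no efficient algorithm avoids such failures unless $\mathrm P=\mathrm{NP}$.

**Theorem 2.** *Let $D=\chi^2$, and let $n$ be the number of attributes.*

1. *With fixed parameters it is NP-hard to distinguish a least error of at most $2^{-n}$ from one of at least $2^n$, even if all attributes are binary.*
2. *With free parameters it is NP-hard to distinguish a least error of at most $1/n$ from one of at least $n$.*

*Proof.* I reduce from 3-colourability of a simple graph, which may be assumed large. Create a triangle with sides $(i,1),(i,2),(i,3)$ for each vertex $i$. For an edge $ij$ and a colour $c$, call the sides $(i,c)$ and $(j,c)$ *partners*. As in Lemma 2, the graph is 3-colourable iff some spanning tree contains at least one of any two partners.

*Statement 1.* Add one more attribute $Z$, and identify a binary tuple with the set $S$ of attributes that have the value 1. A *test set* is the union of two partners and $\{Z\}$. With $x=4^{-n}$, give probability

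* $x^8$ to each singleton,
* $x^{12}$ to each side,
* $x^{16}$ to each other set of two attributes,
* $x^{19}$ to each test set,

and the rest to the empty set.

The ratio $P(x_A,x_B)/(P(x_A)P(x_B))$ is $x^{-4}(1+O(n^2x))$ if $\{A,B\}$ is a side and both values are 1. In all other cases it is $1+O(n^2x)$. Since $P_T$ is the product of the single marginals and of these ratios over the edges of $T$,
$$P_T(S)=x^{8|S|-4d}\,(1+O(n^3x)),$$
where $d$ is the number of sides that lie in $T$ and are contained in $S$.

Consider the sum $\sum_SP(S)^2/P_T(S)$. The empty set contributes $1+O(n^3x)$. Each set of one or two attributes contributes $O(x^8)$. A test set contributes $x^{4d-2}(1+O(n^3x))$. So the error is $O(n^3x)\le2^{-n}$ if $T$ contains one of any two partners, and at least $x^{-2}/2-1\ge2^n$ otherwise.

*Statement 2.* Put $M=n^{10}$. For any two partners create a region of weight $n^{-9}$. In it the two ends of each partner share a uniform value from $\{1,\dots,M\}$, independently for the two partners, and all other attributes are constant. There are at most $n^2$ such regions. Give the remaining weight to a region consisting of one tuple. Different regions use disjoint values.

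Let $o_r$ be the number of partners in region $r$ that $T$ omits. By Jensen's inequality and (1), every $T$-distribution $Q^r$ on this region satisfies
$$1+\chi^2(P^r,Q^r)\ge e^{K(P^r,Q^r)}\ge e^{K(P^r,P^r_T)}=M^{o_r},$$
with equality throughout for $Q^r=P^r_T$. Decomposing $Q$ as in Lemma 1 gives
$$1+\chi^2(P,Q)=\sum_r\frac{w_r^2}{w_r'}\big(1+\chi^2(P^r,Q^r)\big),\qquad\sum_rw'_r\le1 .$$
Minimizing over $w'$ with the Cauchy–Schwarz inequality yields
$$1+\mathrm{err}(P,T)=\Big(1+\sum_rw_r\,(M^{o_r/2}-1)\Big)^2 .$$
If all $o_r\le1$, the error is at most $(1+n^{-2})^2-1\le1/n$. If some $o_r=2$, it is at least $n^2-1\ge n$. $\square$

## 4 Conclusions

Many evaluation measures identify a tree-structured perfect map [2], but the approximation theorem of Chow and Liu belongs to the Kullback–Leibler divergence alone. For every divergence that is not a monotone function of it, edge weights do not determine a best tree, and the search for one is NP-hard. This answers the question raised in [2] in the negative, for $\chi^2$ itself and for every adaptation that is a divergence and not a rescaling of $K$.

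The proof of Theorem 1(a) uses domains that grow with the instance. For $\chi^2$ with fixed parameters, binary attributes suffice. Which divergences remain hard for domains of bounded size, and which admit a constant approximation factor, are questions I leave open.
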